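# THE TANGENT WIDTH OF PRIVATE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solver becomes differentially private when suitable noise is added to the scores it maximizes. The exact pure privacy of a given log-concave noise was recently determined. We study the best such noise. For every polytope of candidates in $\mathbb R^m$ and every symmetric compact convex set of allowed score shifts, we prove that the least worst-case regret of $\varepsilon$-private log-concave noise followed by the argmax is $\Gamma/\varepsilon$, up to a factor $O(\log m\log\log m)$. Here $\Gamma$ is the Gaussian width of the polytope times a second width measured only inside its tangent cones, minimized over linear changes of coordinates. The upper bound comes from a noise with a Gaussian core and exponential tails. On every 0/1 polytope, for $\ell_\infty$ shifts and $\varepsilon\le1$, this noise is optimal up to a universal constant among all private mechanisms, additive or not. For $\ell_p$ shifts with any finite $p$, log-concave noise can instead lose a power of the dimension.

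## 1 INTRODUCTION

The simplest way to make an optimizer differentially private (Dwork et al., 2006) is to perturb its input and leave the optimizer alone. Report noisy max works this way (Dwork & Roth, 2014). So do the exponential mechanism (McSherry & Talwar, 2007) and permute-and-flip (McKenna & Sheldon, 2020) on a list of candidates, and several algorithms for spanning trees and matchings (Sealfon, 2016; Pagh et al., 2025). The designer's only choice is the distribution of the noise.

When the noisy vector is itself published, convex geometry guides this choice (Hardt & Talwar, 2010; Edmonds et al., 2020). When only its maximizer is published, Anonymous (2027) computed the exact privacy of every log-concave noise: it depends on the decay of the tails inside the tangent cones of the polytope of candidates. That work shows that the noise suited to release can be improved after the argmax, and it finds mechanisms of optimal regret for abstention and assignment. Its formula tests a proposed noise, but does not say which noise to propose for a new polytope, or what regret to expect. *Given the candidates and the allowed shifts, which log-concave noise should be added, how large is its regret, and can a different kind of mechanism do better?*

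### 1.1 Our Results

Let $Q\subset\mathbb R^m$ be a polytope and $A$ a symmetric compact convex set of allowed shifts. Write $g$ for a standard Gaussian vector, $h_A$ for the support function of $A$, and $G(Q)=\mathbb E\max_{x\in Q}\langle g,x\rangle$ for the Gaussian width. We introduce the *tangent width*

$$\kappa(Q,A)=\sup\big\{\mathbb E\,h_A(Y):\ Y=\mathbb E[g\mid\mathcal F]\text{ lies almost surely in a tangent cone of }Q\text{ at a vertex}\big\},$$

and put

$$\Gamma(Q,A)=\inf_{\Sigma\succ0}\ G(\Sigma^{1/2}Q)\;\kappa(\Sigma^{1/2}Q,\Sigma^{-1/2}A).\tag{1}$$

Let $R_{\rm lc}$ be the least worst-case regret of an $\varepsilon$-private argmax with log-concave noise. Theorem 1 states that, for every $\varepsilon>0$ and with $L=\log(8m)$,

$$\frac{c}{L\log L}\cdot\frac{\Gamma}{\varepsilon}\ \le\ R_{\rm lc}\ \le\ 31\,\frac{\Gamma}{\varepsilon}.$$

A gap of order $\sqrt{\log m}$ between the two sides is unavoidable. The upper bound is a construction. When $Q$ and $A$ are given by their vertices, a semidefinite program finds its parameters, at the cost of a logarithm of the number of vertices (Corollary 1).

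On combinatorial problems the logarithms disappear, and so does the restriction on competing mechanisms. Suppose that $Q$ has 0/1 vertices, every score may move by $\Delta$, and $\varepsilon\le1$. Then one log-concave noise followed by one solver call has regret at most $16\Delta G(Q)^2/\varepsilon$. This is within a universal constant of every private mechanism on the same polytope (Theorem 2). In real arithmetic, a variant of the noise can be sampled in polynomial time from the solver alone (Theorem 3). Among $\ell_p$ adjacencies, log-concave noise has this optimality on all 0/1 polytopes only for $p=\infty$ (Theorem 4).

### 1.2 Related Work

The closest work is Anonymous (2027), whose privacy formula starts our lower bound for log-concave noise. For spanning trees under $\ell_\infty$ shifts, Hladík & Tětek (2024) show that the exponential mechanism is within $O(\log n)$ of optimal on each $n$-vertex graph, while Laplace noise calibrated for release is suboptimal. They propose extensions to matchings. Theorem 2 gives a constant factor for both problems, by input perturbation.

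Several ingredients have precedents. Absorbing a change of input into an output-dependent shift of the noise is the usual proof for report noisy max. It is developed by Dudík et al. (2017), Neel et al. (2019) and Chandra et al. (2024). Cohen & Hazan (2015) use Gaussian perturbations of 0/1 problems in online learning. Gaussian widths bound the error of pure private release in Nikolov (2023), and Chen et al. (2026, Section 12) use the volume growth of a thickened sensitivity set, an argument close to our Lemma 2.

The normalizing constant of our noise is the Wills functional. Its exponential bound is due to McMullen (1991); see also Vitale (1996) and Alonso-Gutiérrez et al. (2021). The lower bound in Theorem 2 is a short fingerprinting, or score attack, computation (Steinke & Ullman, 2017; Cai et al., 2023). The point of that theorem is that an additive noise attains the bound. Smoothing and mixing to turn an approximate sampler into a pure private one appear in Mangoubi & Vishnoi (2022) and Chen et al. (2026).

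## 2 Preliminaries

Throughout, $Q\subset\mathbb R^m$ is a polytope with at least two vertices, $A=-A$ is nonempty, compact and convex, and $L=\log(8m)$. The letters $c,C$ denote positive universal constants. At a vertex $v$, the tangent cone $T_v=\operatorname{cone}(Q-v)$ and the normal cone $N_v=\{y:\langle y,x-v\rangle\le0\text{ for all }x\in Q\}$ are polar to each other.

The width $G(K)=\mathbb E\,h_K(g)$ is translation invariant and additive under Minkowski sums. Considering two points of $K$ gives

$$\operatorname{diam}K\le\sqrt{2\pi}\,G(K).\tag{2}$$

**Definition 1 (Mechanisms and regret).** A selection mechanism $M$ maps scores $w\in\mathbb R^m$ to a random vertex of $Q$. It is *$\varepsilon$-private* if $\Pr[M(w)=v]\le e^\varepsilon\Pr[M(w+d)=v]$ for all $w$, $v$ and $d\in A$. Its worst-case regret is

$$R(M)=\sup_w\big(h_Q(w)-\mathbb E\langle w,M(w)\rangle\big).$$

For a noise $Z$ with a density, $M_Z(w)$ is the vertex maximizing $\langle w+Z,\cdot\rangle$. We write $R_*$ for the infimum of $R(M)$ over all $\varepsilon$-private mechanisms, and $R_{\rm lc}$ for the infimum over the $\varepsilon$-private $M_Z$ with $Z$ log-concave.

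Comparing the output with the true maximizer $x^*$ gives

$$R(M_Z)\le\max_{x^*\in Q}\ \mathbb E\max_{x\in Q}\langle Z,x-x^*\rangle.\tag{3}$$

Replacing $(Q,A,Z)$ by $(\Sigma^{1/2}Q,\Sigma^{-1/2}A,\Sigma^{-1/2}Z)$ changes neither privacy nor regret. We use two results from the literature.

**Fact 1** (Anonymous, 2027, Theorem 1). *Let $Z$ be log-concave, with privacy body $B(Z)=-\operatorname{cl}\{\theta:\mathbb Ee^{\langle\theta,Z\rangle}<\infty\}$. Then $M_Z$ is $\varepsilon$-private if and only if $h_A\le\varepsilon$ on $T_v\cap B(Z)$ for every vertex $v$.*

**Fact 2.** *Let $X$ be log-concave in $\mathbb R^m$, with mean zero and identity covariance.*

(a) *Every finite, nonnegative, convex, positively homogeneous $\varphi$ satisfies*
$$cL^{-1/2}\,\mathbb E\varphi(g)\le\mathbb E\varphi(X)\le CL^{1/2}\,\mathbb E\varphi(g).$$

(b) *The norm $\|y\|_X=(\mathbb E|\langle y,X\rangle|^m)^{1/m}$ satisfies $\mathbb E\|g\|_X\le CmL^{1/2}$.*

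Part (a) is Theorem 1.2 of Bizeul (2026). Part (b) is Theorem 7.1 of arXiv:2612.43060 at $q=m$. Earlier versions have $L^{\pm1}$ in (a) (Bizeul & Klartag, 2025, Theorem 1.5) and $L^2$ in (b) (Milman, 2015, Theorem 1.2). With those versions our proof of Theorem 1 gives $L^3\log L$ in place of $L\log L$. Theorems 2 and 3 use neither fact.

## 3 The Tangent Width

The tangent width has two descriptions, one for lower bounds and one for constructions.

**Definition 2 (Tangent width).** $\kappa(Q,A)$ is the supremum of $\mathbb E\,h_A(Y)$ over conditional expectations $Y=\mathbb E[g\mid\mathcal F]$, on any probability space, such that $Y\in\bigcup_vT_v$ almost surely.

If the tangent cones cover $\mathbb R^m$, as they do for the cube, then $Y=g$ is allowed and $\kappa=G(A)$. Narrow cones force $Y$ to average out most of $g$, and $\kappa$ can then be much smaller.

**Definition 3 (Certificate).** A compact convex set $K$ is a *certificate* if for every vertex $v$ and every $d\in A$ there is $u\in K$ with $u+d\in N_v$.

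If $v$ wins and the scores move by $d$, then $v$ still wins once the noise moves by $u$. The set $A$ is always a certificate, through $u=-d$.

**Lemma 1 (Duality).** $\kappa(Q,A)=\inf\{G(K):K\text{ is a certificate}\}$.

Minimizing the width is a convex problem with one cone constraint for each vertex and shift. Its multipliers lie in the tangent cones, and they are barycenters of the parts of a partition of Gaussian measure (Appendix A).

## 4 Gaussian-Core Noise

Privacy needs exponential tails only along a certificate. The rest of the noise can be Gaussian.

**Definition 4 (Gaussian-core noise).** Let $K$ be compact and convex, and let $\sigma>G(K)/\varepsilon$. Draw $(S,Z)\in[0,\infty)\times\mathbb R^m$ with density proportional to

$$\exp\Big(-\varepsilon t-\frac{\operatorname{dist}(z,tK)^2}{2\sigma^2}\Big).$$

We call $Z$ the *Gaussian-core noise* with parameters $(K,\sigma,\varepsilon)$.

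**Lemma 2 (Tails and core).** *This noise is well defined and has a log-concave density $f$.*

(a) *For all $z\in\mathbb R^m$ and $u\in K$,*
$$f(z+u)\ge e^{-\varepsilon}f(z).\tag{4}$$
*If $K$ is a certificate, every density satisfying (4) gives an $\varepsilon$-private argmax.*

(b) *Suppose $K=K_0+\lambda Q$ with $\lambda>0$, and let $b=\max\{\langle u,x-x'\rangle:u\in K,\ x,x'\in Q\}$. For every $x^*\in Q$,*
$$\mathbb E\max_{x\in Q}\langle Z,x-x^*\rangle\le\frac{\sigma G(K)}{\lambda}+\frac{b}{\varepsilon-G(K)/\sigma}.$$

The mass near $tK$ grows with $t$ at an exponential rate of at most $G(K)/\sigma$. When this rate is a fixed fraction of $\varepsilon$, the variable $S$ has order $1/\varepsilon$ in every dimension. By comparison, the radius of $K$-norm noise has order $m/\varepsilon$.

**Theorem 1 (The best log-concave noise).** *For every polytope $Q$, every symmetric compact convex $A$ and every $\varepsilon>0$,*

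$$\frac{c}{L\log L}\cdot\frac{\Gamma(Q,A)}{\varepsilon}\le R_{\rm lc}\le31\,\frac{\Gamma(Q,A)}{\varepsilon}.$$

*The upper bound holds already for the infimum over linear images of Gaussian-core noise.*

The upper bound applies Lemma 2 to a certificate from Lemma 1. For the lower bound, take the coordinates in which a given noise has identity covariance. Privacy forces heavy tails inside the tangent cones, and this bounds $\kappa$. Scores that are sums of independent copies of the noise are hard to separate from it, and this bounds $G$ by the regret (Appendix B). Example B.3 shows that $\Gamma$ can exceed $\varepsilon R_{\rm lc}$ by a factor of order $\sqrt{\log m}$.

For explicitly listed polytopes the design becomes a semidefinite program. It is the factorization program for linear queries (see Edmonds et al., 2020), with the equation $u=-d$ relaxed to a cone constraint.

**Corollary 1 (A semidefinite program).** *Let $Q$ have $n$ vertices, one of them $v_0$, and let $A$ be a polytope with $n'$ vertices. Let $r^*$ be the infimum of $r$ over $(r,\Sigma,\bar u,(u_{v,d}))$ subject to*

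$$(v-v_0)^\top\Sigma(v-v_0)\le r,\qquad\begin{pmatrix}\Sigma&u_{v,d}-\bar u\\(u_{v,d}-\bar u)^\top&r\end{pmatrix}\succeq0,\qquad u_{v,d}+d\in N_v$$

*for all vertices $v$ of $Q$ and $d$ of $A$. Then $r^*/(2\pi)\le\Gamma\le2r^*\log(nn')$. Every feasible point with $\Sigma\succ0$ yields an $\varepsilon$-private log-concave noise with regret at most $62\,r\log(nn')/\varepsilon$.*

## 5 Combinatorial Readouts

Let the vertices of $Q$ lie in $\{0,1\}^m$, and let $A=\Delta[-1,1]^m$. Raise the scores used by the winner by $\Delta$, and lower the others by $\Delta$. The winner then survives every allowed shift. A copy of the polytope itself, $K=\Delta(2Q-\mathbf 1)$, is therefore a certificate.

**Theorem 2 (Optimality on every 0/1 polytope).** *Let $Q$ be a 0/1 polytope with Hamming diameter $k$ and width $G=G(Q)$, and let $A=\Delta[-1,1]^m$. The Gaussian-core noise with $K=\Delta(2Q-\mathbf 1)$ and $\sigma=\Delta(2G+\sqrt{2k})/\varepsilon$ gives an $\varepsilon$-private mechanism with*

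$$R(M_Z)\le\frac{\Delta(\sqrt2\,G+\sqrt k)^2}{\varepsilon}\le\frac{16\Delta G^2}{\varepsilon}.$$

*For $0<\varepsilon\le1$, every $\varepsilon$-private selection mechanism has worst-case regret at least $\Delta G^2/(11\varepsilon)$. Hence $R(M_Z)\le176\,R_*$.*

The comparison holds on each polytope separately. It covers the spanning trees or perfect matchings of any graph, and the common bases of any two matroids.

If $Q$ has $n$ vertices then $G^2\le2k\log n$. So the regret is never of larger order than the guarantee $\Delta k\log n/\varepsilon$ of the exponential mechanism, and it can be polynomially smaller. On the product of a segment of Hamming length $k$ with a cube of dimension $\sqrt k$, the two bounds have orders $\Delta k/\varepsilon$ and $\Delta k^{3/2}/\varepsilon$.

**Theorem 3 (Sampling from a solver).** *In the setting of Theorem 2, let $0<\varepsilon\le1$ and let $Q$ be given by an exact linear optimization oracle. In real arithmetic, $\operatorname{poly}(m,\log(1/\varepsilon))$ operations and oracle calls suffice to draw a noise $Z$, not necessarily log-concave, such that $M_Z$ is $\varepsilon$-private and $R(M_Z)\le CR_*$.*

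The noise is drawn without seeing the scores, and only the final solver call touches private data. The privacy is pure: the error of the sampler is absorbed into $\varepsilon$.

The hypothesis on the shifts cannot be replaced by any other $\ell_p$ ball.

**Theorem 4 (Other adjacencies).** *Let $1\le p<\infty$ and $0<\varepsilon\le1$, and let $A$ be the unit ball of $\ell_p^m$, where $m\ge8$ is a power of two. Some 0/1 polytope in $\mathbb R^m$ has*

$$R_{\rm lc}\ge c\,\frac{m^{1/(4p-2)}}{\log^2m}\,R_*.$$

The polytope has many small cubes as faces, and these force noise onto most coordinates. It also has a few dense vertices, on which that noise accumulates (Appendix C.3).

## 6 Discussion

The tangent cones determine the privacy of a log-concave noise through its tails. Theorem 1 shows that they also determine the best regret of the class, up to logarithmic factors, through a Gaussian average.

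Three limits remain. The worst ratio of $\Gamma$ to $\varepsilon R_{\rm lc}$ is located only between the orders $\sqrt{\log m}$ and $\log m\log\log m$. The lower bounds of Theorems 1 and 4 do not cover noise that is not log-concave. Finally, Theorem 3 needs a solver that accepts scores of both signs, and it does not address finite-precision implementations.

## REFERENCES

D. Alonso-Gutiérrez, M. A. Hernández Cifre, J. Yepes Nicolás. Further inequalities for the (generalized) Wills functional. *Commun. Contemp. Math.*, 2021.

Anonymous. The convex geometry of private selection. Under review at ICLR, 2027.

arXiv:2612.43060. A quantitative reverse Hargé inequality and applications in convex geometry.

P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

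T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.

R. Chandra, M. Dinitz, C. Fan, Z. Zou. Differentially private algorithms for graph cuts: a shifting mechanism approach and more. Preprint, 2024.

H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.

A. Cohen, T. Hazan. Following the perturbed leader for online structured learning. *ICML*, 2015.

M. Dudík, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis, J. Wortman Vaughan. Oracle-efficient online learning and auction design. *FOCS*, 2017.

C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

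M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

R. Hladík, J. Tětek. Near-universally-optimal differentially private minimum spanning trees. arXiv:2404.15035, 2024.

L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

O. Mangoubi, N. Vishnoi. Sampling from log-concave distributions with infinity-distance guarantees. *NeurIPS*, 2022.

R. McKenna, D. Sheldon. Permute-and-Flip: a new mechanism for differentially private selection. *NeurIPS*, 2020.

P. McMullen. Inequalities between intrinsic volumes. *Monatsh. Math.*, 1991.

F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *IMRN*, 2015.

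S. Neel, A. Roth, Z. S. Wu. How to use heuristics for differential privacy. *FOCS*, 2019.

A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. *SODA*, 2023.

R. Pagh, L. Retschmeier, H. Wu, H. Zhang. Optimal bounds for private minimum spanning trees via input perturbation. *PODS*, 2025.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.

R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

A. Sealfon. Shortest paths and distances with differential privacy. *PODS*, 2016.

T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 1996.

## A Proofs for Section 3

*Proof of Lemma 1.* One inequality is polarity and the other is the minimax theorem.

Let $K$ be a certificate and $y\in T_v$. Choose $d\in A$ with $\langle d,y\rangle=h_A(y)$, and $u\in K$ with $u+d\in N_v$. Then $\langle u+d,y\rangle\le0$, so $h_A(y)\le h_K(-y)$. For $Y$ as in Definition 2, Jensen's inequality gives $\mathbb Eh_A(Y)\le\mathbb Eh_K(-g)=G(K)$.

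For the converse, first let $A$ be a polytope. Index by $i$ the pairs $(v_i,d_i)$ of a vertex of $Q$ and a vertex of $A$. Since normal cones are convex, every choice of $u_i\in N_{v_i}-d_i$ makes $\operatorname{conv}\{u_i\}$ a certificate. Its width is

$$\mathbb E\max_i\langle g,u_i\rangle=\max_{(y_i)\in\mathcal Y}\ -\sum_i\langle y_i,u_i\rangle.$$

Here $\mathcal Y$ consists of the tuples $y_i=-\mathbb E[p_i(g)g]$, for measurable $p_i\ge0$ with $\sum_ip_i=1$. The set $\mathcal Y$ is convex, and it is compact by weak-* compactness of the set of such $(p_i)$. We may therefore exchange the infimum over $(u_i)$ with the maximum (Rockafellar, 1970, Corollary 37.3.2).

For fixed $(y_i)$ the infimum is $-\infty$ unless $y_i\in T_{v_i}$ for every $i$. In that case it equals $\sum_i\langle y_i,d_i\rangle\le\sum_ih_A(y_i)$. Draw an index $I$ with $\Pr[I=i\mid g]=p_i(g)$, and put $Y=\mathbb E[-g\mid I]$. On $\{I=i\}$ we have $Y=y_i/\Pr[I=i]\in T_{v_i}$. Since $-g$ is standard Gaussian, $\sum_ih_A(y_i)=\mathbb Eh_A(Y)\le\kappa$. Thus $\inf_KG(K)\le\kappa$.

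For general $A$ and $\eta>0$, take a symmetric polytope $A'$ with $A\subseteq A'\subseteq(1+\eta)A$. Certificates for $A'$ are certificates for $A$, and $\kappa(Q,A')\le(1+\eta)\kappa(Q,A)$. Let $\eta\downarrow0$. □

## B Proofs for Section 4

### B.1 The Noise

*Proof of Lemma 2.* The estimates come from the growth of

$$W(t)=(2\pi\sigma^2)^{-m/2}\int e^{-\operatorname{dist}(z,tK)^2/2\sigma^2}\,dz.$$

The function $\operatorname{dist}(z,tK)=\max_{|\theta|\le1}(\langle\theta,z\rangle-th_K(\theta))$ is nonnegative and jointly convex on $t\ge0$. So the joint density is log-concave, and by Prékopa (1973) so are $W$ and $f$.

We have $W(0)=1$, and expanding the square gives $W(t)\le\mathbb Ee^{th_K(g)/\sigma}$. The concave function $\log W$ therefore has right derivative at most $G(K)/\sigma$ at zero. Hence

$$W(t+r)\le e^{rG(K)/\sigma}W(t)\qquad(t,r\ge0).\tag{B.1}$$

The density of $S$ is proportional to $e^{-\varepsilon t}W(t)$. By (B.1) it is integrable, and

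$$\Pr[S>r]\le e^{-(\varepsilon-G(K)/\sigma)r}.\tag{B.2}$$

(a) For $u\in K$ we have $tK+u\subseteq(t+1)K$, so $\operatorname{dist}(z+u,(t+1)K)\le\operatorname{dist}(z,tK)$. Restricting the integral that defines $f(z+u)$ to $t\ge1$ gives (4).

Let $K$ be a certificate, fix $v$ and $d$, and choose $u\in K$ with $u+d\in N_v$. Then $N_v+u\subseteq N_v-d$. Ties have probability zero, so (4) gives

$$\Pr[M_Z(w+d)=v]\ge\Pr[Z\in N_v-w+u]\ge e^{-\varepsilon}\Pr[M_Z(w)=v].$$

(b) Write $Z=SU+Y$, where $U\in K$ and $SU$ is the point of $SK$ nearest to $Z$. Fix $u_0\in K_0$, and put

$$u^*=u_0+\lambda x^*,\qquad \xi=\max_{u\in K}\langle Y,u-u^*\rangle\ge0.$$

Since $u_0+\lambda Q\subseteq K$,

$$\max_{x\in Q}\langle Z,x-x^*\rangle\le Sb+\xi/\lambda.\tag{B.3}$$

Condition on $S=t$ and let $r>0$. The set $tK+r(K-u^*)$ is a translate of $(t+r)K$, and it contains $tU+r(u-u^*)$ for every $u\in K$. Its squared distance from $Z$ is thus at most $|Y|^2-2r\xi+r^2(\operatorname{diam}K)^2$. Therefore

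$$\frac{W(t+r)}{W(t)}\ge\mathbb E\Big[\exp\frac{2r\xi-r^2(\operatorname{diam}K)^2}{2\sigma^2}\ \Big|\ S=t\Big].$$

Apply (B.1) and Jensen's inequality, divide by $r$, and let $r\downarrow0$. This gives $\mathbb E[\xi\mid S=t]\le\sigma G(K)$. Together with (B.2) and (B.3), it proves (b). □

### B.2 The Best Log-Concave Noise

In the next two lemmas $Z$ is log-concave with identity covariance, and $X=Z-\mathbb EZ$.

**Lemma B.1.** *If $M_Z$ is $\varepsilon$-private, then $\kappa(Q,A)\le C\varepsilon\sqrt L$.*

*Proof.* Privacy gives a heavy tail in each tangent direction, and a heavy tail gives a large $m$-th moment.

Let $y\in T_v$ with $h_A(y)>0$. Put $\rho=\varepsilon/h_A(y)$ and $V=-\langle y,X\rangle$. For $s>\rho$, Fact 1 gives $sy\notin B(Z)$, so $\mathbb Ee^{sV}=\infty$.

The function $t\mapsto\Pr[V\ge t]$ is log-concave. If it were below $e^{-\rho t}\Pr[V\ge0]$ at some $t>0$, it would decay from there on at an exponential rate larger than $\rho$. Then $\mathbb Ee^{sV}$ would be finite for some $s>\rho$, a contradiction. Grünbaum's inequality gives $\Pr[V\ge0]\ge1/e$ for a centered log-concave variable, so $\Pr[V\ge t]\ge e^{-1-\rho t}$ for all $t\ge0$.

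Taking $t=m/\rho$ gives $\|y\|_X\ge m/(e^2\rho)$. Thus, on every tangent cone,

$$h_A(y)\le\frac{e^2\varepsilon}{m}\|y\|_X.$$

The right side is convex in $y$. By Jensen's inequality and Fact 2(b), $\kappa\le(e^2\varepsilon/m)\,\mathbb E\|g\|_X\le C\varepsilon\sqrt L$. □

**Lemma B.2.** $G(Q)\le C\sqrt L\,\log L\cdot R(M_Z)$.

*Proof.* We draw the scores from sums of copies of the noise. Let $X_1,X_2,\dots$ be independent copies of $X$, and put

$$P_j=X_1+\dots+X_j,\qquad a_j=\mathbb Eh_Q(P_j/j).$$

Run the mechanism on $w=P_j$ with the noise $X_{j+1}+\mathbb EZ$. Its output $\hat x$ is a function of $P_{j+1}$. By exchangeability $\mathbb E[P_j\mid P_{j+1}]=\frac j{j+1}P_{j+1}$, so $\mathbb E\langle w,\hat x\rangle\le ja_{j+1}$. Also $\mathbb Eh_Q(w)=ja_j$. Hence $a_j-a_{j+1}\le R(M_Z)/j$, and summing gives

$$a_1-a_n\le(1+\log n)\,R(M_Z).$$

Translate $Q$ so that it contains the origin; this changes no $a_j$. Fact 2(a), applied to $X$ and to the log-concave vector $P_n/\sqrt n$, gives

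$$a_1\ge cG(Q)/\sqrt L,\qquad a_n\le C\sqrt{L/n}\,G(Q).$$

Some $n=O(L^2)$ makes $a_n\le a_1/2$, and the claim follows. □

*Proof of Theorem 1.* For the lower bound, let $Z$ be log-concave with covariance $\Sigma$, and let $M_Z$ be $\varepsilon$-private. Apply Lemmas B.1 and B.2 to $(\Sigma^{1/2}Q,\Sigma^{-1/2}A,\Sigma^{-1/2}Z)$ and multiply. This gives $\Gamma\le C\varepsilon L\log L\cdot R(M_Z)$.

For the upper bound, fix any $\Sigma\succ0$, pass to its coordinates, and translate $Q$ to contain the origin. Let $K_0$ be a certificate and let $a>0$ satisfy $G(K_0)\le a$. Put

$$\lambda=a/G(Q),\qquad K=K_0+\lambda Q,\qquad\sigma=6a/\varepsilon.$$

The set $K$ contains $K_0$, so it is a certificate, and $G(K)\le2a$. By Lemma 2(a) its Gaussian-core noise gives an $\varepsilon$-private mechanism.

To bound $b$, apply Definition 3 with $d=0$: every vertex $v$ has some $u_v\in K\cap N_v$. For $u\in K$ and $x\in Q$, (2) gives

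$$\langle u,x-v\rangle\le\langle u-u_v,x-v\rangle\le\operatorname{diam}K\cdot\operatorname{diam}Q\le4\pi aG(Q).$$

Since $\varepsilon-G(K)/\sigma\ge2\varepsilon/3$, Lemma 2(b) and (3) give

$$R(M_Z)\le(12+6\pi)\,aG(Q)/\varepsilon\le31\,aG(Q)/\varepsilon.\tag{B.4}$$

By Lemma 1, every $a>\kappa$ is available. Take the infimum over $a$ and $\Sigma$. □

**Example B.3.** Let $Q=[0,1]^m$ with $m\ge4$, and let $A$ be the unit ball of $\ell_1$. Independent Laplace noise gives $R_{\rm lc}\le m/\varepsilon$. For $\Sigma\succ0$, let $s$ be the average of the numbers $\sqrt{\Sigma_{ii}}$. Then $G(\Sigma^{1/2}Q)=ms/\sqrt{2\pi}$.

The tangent cones cover $\mathbb R^m$, so the second factor in (1) is $\mathbb E\|\zeta\|_\infty$ with $\zeta\sim N(0,\Sigma^{-1})$. The variance of $\zeta_i$ given the other coordinates is $1/\Sigma_{ii}$, which is at least $1/(4s^2)$ for at least half of the indices. Sudakov's inequality gives $\mathbb E\|\zeta\|_\infty\ge c\sqrt{\log m}/s$. Hence $\Gamma\ge cm\sqrt{\log m}$.

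*Proof of Corollary 1.* At a feasible point with $\Sigma\succ0$, both $\Sigma^{1/2}Q$ and its certificate $K_0=\Sigma^{-1/2}\operatorname{conv}\{u_{v,d}\}$ lie in balls of radius $\sqrt r$. They have at most $n$ and $nn'$ vertices, so both widths are at most $\sqrt{2r\log(nn')}$. Lemma 1 now bounds $\Gamma$, and (B.4) bounds the regret. A singular $\Sigma$ can be made definite at an arbitrarily small increase of $r$.

Conversely, take $\Sigma\succ0$ and a certificate $K$ in its coordinates. Choose $\bar u$ and suitable $u_{v,d}$ in $\Sigma^{1/2}K$. Rescaling $\Sigma$ to balance the two quadratic constraints gives

$$r^*\le\operatorname{diam}(\Sigma^{1/2}Q)\cdot\operatorname{diam}K.$$

By (2) and Lemma 1, $r^*\le2\pi\Gamma$. □

## C Proofs for Section 5

By scaling we take $\Delta=1$.

### C.1 Optimality on 0/1 Polytopes

*Proof of Theorem 2.* The upper bound is Lemma 2, and the lower bound is Gaussian integration by parts.

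For a vertex $v$ and $d\in[-1,1]^m$, the vector $2v-\mathbf 1+d$ is nonnegative where $v_i=1$ and nonpositive where $v_i=0$. So it lies in $N_v$, and $K=2Q-\mathbf 1$ is a certificate. In Lemma 2(b) we have $\lambda=2$ and $G(K)=2G$. Also $b\le k$, because $K\subseteq[-1,1]^m$. Thus

$$\mathbb E\max_{x\in Q}\langle Z,x-x^*\rangle\le\sigma G+\frac{k}{\varepsilon-2G/\sigma}.\tag{C.1}$$

At the stated $\sigma$ the right side is $(\sqrt2G+\sqrt k)^2/\varepsilon$. By (2), $k\le2\pi G^2$, and $(\sqrt2+\sqrt{2\pi})^2<16$.

Now let $M$ be any $\varepsilon$-private mechanism, and put $p_v(w)=\Pr[M(w)=v]$. Omit the vertices with $p_v\equiv0$, and define

$$q_v(w)=\sup_{w'}p_v(w')e^{-\varepsilon\|w-w'\|_\infty},\qquad\pi_v=q_v\Big/\sum_{v'}q_{v'}.$$

Privacy along a chain of $\lceil\|w-w'\|_\infty\rceil$ steps gives $p_v\le q_v\le e^\varepsilon p_v$, so $\pi_v\le e^\varepsilon p_v$. The mechanism with probabilities $\pi_v$ therefore has regret at most $e^\varepsilon R(M)$. Each $\log\pi_v$ is $2\varepsilon$-Lipschitz for $\|\cdot\|_\infty$, so $\|\nabla\pi_v\|_1\le2\varepsilon\pi_v$ almost everywhere.

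For $w=sg$, integration by parts gives

$$\mathbb E\sum_v\pi_v(w)\langle w,v-\tfrac12\mathbf 1\rangle=s^2\,\mathbb E\sum_v\langle\nabla\pi_v(w),v-\tfrac12\mathbf 1\rangle\le s^2\varepsilon.$$

Since $\mathbb E\langle w,\mathbf 1\rangle=0$ and $\mathbb Eh_Q(w)=sG$, we obtain $e^\varepsilon R(M)\ge sG-s^2\varepsilon$. At $s=G/(2\varepsilon)$ the right side is $G^2/(4\varepsilon)$, and $4e<11$. □

### C.2 Sampling

We use the hit-and-run sampler of Lovász & Vempala (2006). Suppose a log-concave density on $\mathbb R^n$ can be evaluated up to normalization, has second moment at most $D^2$, and has a level set of probability $1/8$ containing a ball of radius $\delta$. Suppose the starting density is at most $H$ times the target. Then $\operatorname{poly}(n,D/\delta,\log(H/\eta))$ steps give total variation error $\eta$.

*Proof of Theorem 3.* We sample approximately at half the budget, then make the error small pointwise. Let $K=2Q-\mathbf 1$ and $\varepsilon_0=\varepsilon/2$.

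*Estimating the width.* For a vertex $v_0$, the function $h_Q(g)-\langle g,v_0\rangle$ is $\sqrt k$-Lipschitz, with mean $G\ge\sqrt{k/2\pi}$. By Gaussian concentration, an average $\hat G$ of $O(\log(1/\eta))$ copies lies in $[G/2,2G]$ except with probability $\eta/2$. Clip $\hat G$ to $[1/6,2m]$, which contains that interval, and set $\sigma=12\hat G/\varepsilon_0$.

Let $\nu$ be the mixture of the Gaussian-core laws $(K,\sigma,\varepsilon_0)$, conditioned on a successful estimate. It satisfies (4) with $\varepsilon_0$. By (C.1), the right side of (3) is $O(G^2/\varepsilon)$ under $\nu$.

*Approximate sampling.* For a successful estimate, the pair $\varepsilon_0(S,Z)$ has density proportional to

$$F(t,z)=\exp\big(-t-\operatorname{dist}(z,tK)^2/2\tau^2\big),\qquad\tau=12\hat G\in[2,24m].$$

The distance is computable to exponential precision from the oracle in polynomial time (Grötschel et al., 1988).

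The function $W$ is nondecreasing, because translating $K$ to contain the origin does not change it. So $\varepsilon_0S$ has density at most one, and $\{F\ge e^{-1/8}\}$ has probability at most $1/8$. This set contains the ball of radius $1/(32\sqrt m)$ about $\frac1{16}(1,u_0)$, for any $u_0\in K$. Starting uniformly on that ball gives $H\le e^{\operatorname{poly}(m)}$.

In the notation of Lemma 2, the gradient of $\frac12\operatorname{dist}(\cdot,SK)^2$ at $Z$ is $Y$. The projection inequality and integration by parts give

$$\mathbb E|Y|^2\le\mathbb E\langle Y,Z-Su_0\rangle=m\sigma^2.$$

With (B.2), the second moment of $\varepsilon_0(S,Z)$ is $\operatorname{poly}(m)$. We can therefore draw $Z'$ within total variation $\eta$ of $\nu$ in time $\operatorname{poly}(m,\log(1/\eta))$.

*Pure privacy.* The moment bound and Borell's lemma give a known $\beta=\operatorname{poly}(m)/\varepsilon$, with $\beta\ge2m/\varepsilon$, such that $\int e^{2\|y\|_1/\beta}d\nu(y)\le2$. For $r$ chosen below, take $\eta=e^{-2r}$. Replace $Z'$ by zero when $\|Z'\|_1>r\beta$, and call the resulting law $\nu'$. Its total variation distance from $\nu$ is at most $3e^{-2r}$, so

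$$\int e^{\|y\|_1/\beta}\,d|\nu-\nu'|(y)\le6e^{-r}+2e^{-r}=8e^{-r}.$$

Let $\psi_s(z)=(2s)^{-m}e^{-\|z\|_1/s}$. Since $\psi_{1/m}(z-y)\le(\beta m)^me^{\|y\|_1/\beta}\psi_\beta(z)$,

$$|(\nu-\nu')*\psi_{1/m}|\le8e^{-r}(\beta m)^m\,\psi_\beta.$$

Put $\alpha=1/(\beta m)$, and choose $r=\operatorname{poly}(m,\log(1/\varepsilon))$ so that the coefficient on the right is at most $\alpha\varepsilon/8$. The algorithm outputs a sample from

$$f'=(1-\alpha)\,\nu'*\psi_{1/m}+\alpha\psi_\beta.$$

Let $f$ be the same expression with $\nu$ in place of $\nu'$. Both terms of $f$ satisfy (4) with $\varepsilon/2$, and $|f'-f|\le(\varepsilon/8)f$ everywhere. Hence $f'$ satisfies (4) with $\varepsilon$, and Lemma 2(a) gives privacy.

The integrand in (3) is nonnegative, subadditive and at most $\|Z\|_1$. Its mean is thus at most $O(G^2/\varepsilon)+2$ under $f$, and at most $9/8$ times that under $f'$. Since $G^2\ge1/(2\pi)$, Theorem 2 finishes the proof. □

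### C.3 Other Adjacencies

*Proof of Theorem 4.* A mechanism with two stages can treat sparse and dense vertices separately, while one noise must serve both.

Let $1/p+1/q=1$ and $s=\lfloor m^{1/(q+1)}\rfloor$, with $1/\infty=0$. Let $H_1,\dots,H_m$ be the rows of a Hadamard matrix. The vertices of $Q$ are the 0/1 vectors with at most $s$ ones, together with the vectors $(\mathbf 1\pm H_j)/2$.

To bound $R_*$, run the exponential mechanism with budget $\varepsilon/2$ on the sparse vertices. There are at most $(m+1)^s$ of them, and their scores have sensitivity at most $s^{1/q}$. Run it again on the winner and the $2m$ Hadamard vertices, with sensitivity $m^{1/q}$. The regrets add, so

$$R_*\le C(s^{1+1/q}+m^{1/q})\frac{\log m}{\varepsilon}\le2C\,\frac{m^{1/q}\log m}{\varepsilon}.$$

Now let $M_Z$ be $\varepsilon$-private, with $Z$ log-concave of covariance $\Sigma$. Fix a set $J$ of $s$ coordinates and send the other scores to $-\infty$. The limit is the argmax on $\{0,1\}^J$ with noise $Z_J$. It is $\varepsilon$-private for shifts with $\|d\|_\infty\le s^{-1/p}$, and it remains so when the noise is centered.

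By (3), the centered mechanism has regret at most $\sum_{i\in J}\sqrt{\Sigma_{ii}}$. By Theorem 2, its regret is at least $cs^{2-1/p}/\varepsilon$. Averaging over $J$ and applying the Cauchy–Schwarz inequality gives

$$\operatorname{tr}\Sigma\ge c\,m\,s^{2/q}/\varepsilon^2.$$

The average of $H_j^\top\Sigma H_j$ over $j$ is $\operatorname{tr}\Sigma$, and each $H_j$ is a difference of two vertices. So $\operatorname{diam}(\Sigma^{1/2}Q)\ge\sqrt{\operatorname{tr}\Sigma}$. By (2) and Lemma B.2,

$$R(M_Z)\ge\frac{c\sqrt m\,s^{1/q}}{\varepsilon\log m}.$$

Dividing by the bound on $R_*$ leaves $c\,m^{1/2-1/(q+1)}/\log^2m$, and $\frac12-\frac1{q+1}=\frac1{4p-2}$. □
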